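\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\sd}{\mathsf{sd}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Quantum Linear Regression by Doubling Weights:\\ An Elementary Proof of the Quadratic Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares regression asks, for $A\in\R^{n\times d}$ and $b\in\R^n$, for a vector that minimizes $\|Ax-b\|_2^2$ up to a factor $1+\epsilon$. Song, Yin and Zhang showed that a quantum computer finds one with $\wt O(\sqrt{nd}/\epsilon)$ row queries and in $\wt O(\sqrt n\,d^{1.5}/\epsilon+d^\omega/\epsilon)$ time, whatever the condition number of $A$. Their proof, like the later ones we know, rests on the quantum spectral approximation algorithm of Apers and Gribling. We give a short, self-contained proof that avoids it. For $O(\log n)$ rounds, we fit random signs on a small sample of rows and double the weight of each row on which the fit is large or undetermined. We then solve the problem on one last sample. The only quantum subroutine is Grover search, and the analysis uses neither a matrix Chernoff bound nor the Johnson--Lindenstrauss lemma. The argument also covers multiple regression and ridge regression.
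\end{abstract}

\section{Introduction}

Fitting a linear model by least squares is a basic task in data analysis, and often the number $n$ of observations far exceeds the number $d$ of features. We consider the following versions of the task, each with an accuracy $\epsilon\in(0,1)$.

\begin{definition}[Multiple regression and linear regression]\label{def:reg}
On input $A\in\R^{n\times d}$ and $B\in\R^{n\times N}$, multiple regression asks for $\wh X\in\R^{d\times N}$ with
\[
\|A\wh X-B\|_F^2\le(1+\epsilon)\min_X\|AX-B\|_F^2 .
\]
Linear regression is the case $N=1$.
\end{definition}

\begin{definition}[Ridge regression]\label{def:ridge}
On input $A\in\R^{n\times d}$, $b\in\R^n$ and $\lambda>0$, ridge regression asks for a vector at which $\|Ax-b\|_2^2+\lambda\|x\|_2^2$ is at most $1+\epsilon$ times its minimum.
\end{definition}

A classical algorithm has to read $\Omega(n)$ rows, and early quantum algorithms such as \cite{wan17,cgj19} pay for the condition number of $A$. Song, Yin and Zhang \cite{syz23} obtained a cost that grows as $\sqrt n$ for every matrix. They combine the quantum leverage score estimator of Apers and Gribling \cite{ag23} with sampling lemmas from \cite{swz19}. Liu and Ji \cite{lj25} later treated many other loss functions, again by calling that estimator. For linear regression one can also apply the spectral approximation theorem of \cite{ag23} directly to $[A\ b]$.

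These deductions are short because the work is done in \cite{ag23}. That paper implements the recursive halving scheme of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{clm15} in sublinear time. Each level of the recursion maintains a two-sided spectral approximation through a matrix Chernoff bound \cite{t12}. Scores are estimated through the Johnson--Lindenstrauss lemma, and random subsets of rows that are too large to write down have to be simulated. All this gives more than regression requires, which suggests a question.

\begin{center}
\emph{Does the quadratic speedup follow from Grover search and elementary expectation bounds?}
\end{center}

We show that it does.

\subsection{Our Results}

The bounds below are those of \cite[Theorems 1.4--1.6]{syz23}; our contribution is the algorithm and its proof. We write $r$ for the largest number of nonzero entries in a row of $A$, and $\omega$ for the matrix multiplication exponent. Every algorithm succeeds with probability at least $0.999$.

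\begin{theorem}[Linear regression, informal version of Theorem~\ref{thm:linear}]
Linear regression can be solved with $\wt O(\sqrt{nd}/\epsilon)$ quantum row queries and in $\wt O(\sqrt n\,d^{1.5}/\epsilon+d^\omega/\epsilon)$ time.
\end{theorem}

\begin{theorem}[Multiple regression, informal version of Theorem~\ref{thm:multiple}]
Multiple regression can be solved with $\wt O(\sqrt{nd}/\epsilon)$ quantum row queries and in $\wt O(r\sqrt{nd}/\epsilon+d^\omega/\epsilon+Nd^{\omega-1}/\epsilon)$ time.
\end{theorem}

For ridge regression, the statistical dimension $\sd_\lambda(A)\le d$ takes the place of $d$.

\begin{theorem}[Ridge regression, informal version of Theorem~\ref{thm:ridge} and Remark~\ref{rem:small}]
Let $k=\max\{1,\sd_\lambda(A)\}$. Without knowledge of $k$, ridge regression can be solved with $\wt O(\sqrt{nk}/\epsilon)$ quantum row queries and in $\wt O(r\sqrt{nk}/\epsilon+d^\omega/\epsilon)$ time. If $\sd_\lambda(A)$ is supplied, these bounds hold with $k=\sd_\lambda(A)$.
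\end{theorem}

The proof is a race between individual weights and their total. A row whose weight is too small for its leverage score is doubled with constant probability in each round, while the total grows by a factor of only $1+1/\Theta(\log n)$ in expectation. After $O(\log n)$ rounds no such row is left. This removes each of the tools above.
\begin{itemize}
\item The intermediate samples need not approximate $A$, or even have its rank. There is no recursion and no spectral invariant.
\item A row has many chances to be doubled, so a test that works with constant probability is enough. No score is ever estimated.
\item The weights are determined by $O(\log n)$ stored vectors. There is no long random string to simulate and no normalizing constant to compute.
\item The last sample needs only a crude lower bound on one eigenvalue, which Lemma~\ref{lem:lower} proves in a few lines.
\end{itemize}

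Several ingredients are borrowed. The race is Clarkson's iterative reweighting argument for linear programming \cite{c95}. The symmetry argument that bounds the total weight comes from \cite[Theorem 1]{clm15}. That paper is the closest classical work: it also refines sampling weights iteratively, but lowers them from above and uses matrix concentration to keep them valid at every step. Probing leverage with random vectors goes back to \cite{ss11}, and probing the kernel with one appears in \cite{clm15}. Lemma~\ref{lem:lower} is a weak form of the lower matrix Chernoff bound \cite{t12}, which we derive from the contraction of the randomized Kaczmarz method \cite{sv09}; related arguments are familiar in adaptive filtering under the name of persistent excitation. The normal-equations step in Lemma~\ref{lem:solve} is standard \cite{dmm06,s06}. We have not seen these ideas combined in this way before. We make no attempt to optimize constants or logarithms.

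\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and lists the three standard facts that we use. Section~\ref{sec:linear} contains the entire proof for multiple and linear regression. Section~\ref{sec:ridge} adapts it to ridge regression.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$, and let $a_1^\top,\dots,a_n^\top$ be the rows of $A$. For a matrix $M$, the symbols $\|M\|$, $\|M\|_F$ and $M^\dagger$ stand for its spectral norm, Frobenius norm and pseudoinverse. The positive semidefinite order is $\preceq$. A \emph{sign vector} has independent uniform $\pm1$ entries. The notation $\wt O$ hides factors polylogarithmic in $n$, $d$ and $1/\epsilon$. We take $r\ge1$.

\subsection{Leverage Scores and Statistical Dimension}

\begin{definition}\label{def:lev}
Let $G=A^\top A+\lambda I_d$, where $\lambda=0$ until Section~\ref{sec:ridge}. The leverage score of row $i$ is $\sigma_i=a_i^\top G^\dagger a_i\in[0,1]$. The statistical dimension is $\sd_\lambda(A)=\sum_i\sigma_i=\tr(A^\top A\,G^\dagger)$.
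\end{definition}

When $\lambda=0$, $\sigma_i$ is the squared norm of row $i$ in any orthonormal basis $U$ of the column space of $A$.

\subsection{Random Signs}

\begin{fact}\label{fact:signs}
If $v\ne0$ and $g$ is a sign vector, then $\E(v^\top g)^2=\|v\|_2^2$ and $\Pr[(v^\top g)^2>\|v\|_2^2/8]\ge1/4$.
\end{fact}

Indeed, expanding gives the identity and also $\E(v^\top g)^4\le3\|v\|_2^4$. The Paley--Zygmund inequality then bounds the probability below by $(7/8)^2/3>1/4$.

\subsection{Quantum Tools}

We use the row query model of \cite{ag23,syz23}. A query returns the positions and values of the nonzero entries of a row of $A$, and may be made in superposition. As in those analyses, we do not track bit precision: arithmetic operations, square roots and comparisons are exact and take $\wt O(1)$ time, as does reading a stored number. Only $O(d\log n)$ stored numbers are ever read in superposition, and $B$ is read classically.

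\begin{fact}[Grover search \cite{g96,bbht98}]\label{fact:grover}
Given a membership test for a nonempty set $S\subseteq[D]$ of unknown size, a quantum algorithm returns a uniformly random element of $S$. It uses $O(\sqrt{D/|S|})$ membership tests in expectation, and $O(\log D)$ further gates per test.
\end{fact}

The output is uniform because Grover iterations keep the amplitudes of all elements of $S$ equal.

\subsection{Fast Matrix Multiplication}

\begin{fact}\label{fact:fmm}
For $M\in\R^{s\times d}$ of any rank and $C\in\R^{s\times N}$, the least-squares solution $M^\dagger C$ can be computed in $\wt O(\lceil s/d\rceil\lceil N/d\rceil d^\omega)$ time.
\end{fact}

To see this, note that $M^\dagger=Q(Q^\top M^\top MQ)^{-1}Q^\top M^\top$, where $Q$ is a maximal independent set of columns of $M^\top M$. Finding such a set and inverting take $\wt O(d^\omega)$ time \cite{bh74,imh82}. The products $M^\top M$ and $M^\top C$ are computed in $d\times d$ blocks.

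\section{Multiple Regression and Linear Regression}\label{sec:linear}

We analyze Algorithm~\ref{alg:main}. Section~\ref{sub:weights} shows that its final distribution dominates the leverage scores, and Section~\ref{sub:solve} shows that this suffices for regression. Section~\ref{sub:time} bounds the cost, and Section~\ref{sub:main} concludes. The parameters are
\begin{gather*}
\delta=10^{-4},\qquad T=\lceil16\ln(n^3/\delta)\rceil,\qquad m=2dT,\qquad K=\lfloor n/m\rfloor,\\
\beta=200m/\delta,\qquad L=\ln(4d/\delta),\qquad s=\lceil16\beta L^2/(\delta\epsilon)\rceil .
\end{gather*}
We assume for now that $n\ge m$, so that $K\ge1$ and $n/(2m)\le K\le n/m$. Row $i$ carries an integer weight $w_i\in[K]$. In terms of the current weights, we always write
\[
W=\sum_{i=1}^n w_i\ge n,\qquad p_i=w_i/W,\qquad z_i=a_i/\sqrt{w_i}.
\]

\begin{algorithm}[ht]
\caption{Regression by doubling weights. The weights are implicit: only the vectors $x_t,y_t$ are kept from round to round.}\label{alg:main}
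\begin{algorithmic}[1]
\State Start with $w_i=1$ for all $i$.
\For{$t=1,\dots,T$}
\State Draw $i_1,\dots,i_m$ independently from $p$. Let $M$ have rows $z_{i_1}^\top,\dots,z_{i_m}^\top$.
\State With fresh sign vectors $g,h$, set $x_t=M^\dagger g$ and $y_t=h-M^\dagger Mh$.
\State Call row $i$ \emph{flagged} if $|z_i^\top x_t|>1$ or $z_i^\top y_t\ne0$.
\State For every flagged row, replace $w_i$ by $\min\{2w_i,K\}$.
\EndFor
\State Draw $i_1,\dots,i_s$ independently from $p$.
\State \Return a minimizer $\wh X$ of $\sum_{j=1}^s\|a_{i_j}^\top X-B_{i_j,*}\|_2^2/w_{i_j}$.
\end{algorithmic}
\end{algorithm}

\subsection{From Doubling to Leverage Scores}\label{sub:weights}

Whether a row is flagged depends on how hard it is to express through the sample. Following \cite{clm15}, we measure this by
\[
\ell_M(z)=\min\{\|c\|_2^2: M^\top c=z\},
\]
with $\ell_M(z)=\infty$ when $z$ is outside the row space of $M$.

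\begin{lemma}[The flag]\label{lem:flag}
Given the weights and $M$, row $i$ is flagged with probability at most $\min\{1,\ell_M(z_i)\}$. If $\ell_M(z_i)\ge8$, it is flagged with probability at least $1/4$.
\end{lemma}

\begin{proof}
Suppose that $z_i$ is in the row space of $M$. Then $z_i^\top y_t=0$ and $z_i^\top x_t=c^\top g$, where $c=(M^\dagger)^\top z_i$ is the shortest solution of $M^\top c=z_i$. Both claims follow from Fact~\ref{fact:signs}, the first through Markov's inequality. Otherwise $\ell_M(z_i)=\infty$ and $z_i^\top y_t=v^\top h$ with $v=(I-M^\dagger M)z_i\ne0$, so Fact~\ref{fact:signs} applies again.
\end{proof}

Call row $i$ \emph{underweight} if $w_i<K\sigma_i/16$.

\begin{lemma}[One round]\label{lem:round}
Condition on the weights at the start of a round.
\begin{itemize}
\item {\bf Part 1.} The expected total weight after the round is at most $(1+2d/m)W$.
\item {\bf Part 2.} Each underweight row has its weight doubled with probability at least $1/8$.
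\end{itemize}
\end{lemma}

\begin{proof}
{\bf Part 1.} Draw one more independent index $i_0$ from $p$. The total grows by at most the weight of the flagged rows, whose expectation is $W\cdot\Pr[i_0\text{ is flagged}]$.

Let $Z$ be $M$ with $z_{i_0}^\top$ added as row $0$, and let $P=ZZ^\dagger$ be the orthogonal projection onto its column space. Row $0$ of $PZ=Z$ and entry $(0,0)$ of $P^2=P$ read
\[
(1-P_{00})\,z_{i_0}^\top=\sum_{j\ge1}P_{0j}M_{j,*},\qquad \sum_{j\ge1}P_{0j}^2=P_{00}(1-P_{00}).
\]
If $P_{00}\le1/2$, these give $\ell_M(z_{i_0})\le P_{00}/(1-P_{00})\le2P_{00}$. Otherwise $1\le2P_{00}$. Lemma~\ref{lem:flag} therefore yields
\begin{equation}\label{eq:loo}
\Pr[i_0\text{ is flagged}]\le2\E P_{00}=\frac2{m+1}\E\sum_{j=0}^mP_{jj},
\end{equation}
where the equality holds because $i_0,\dots,i_m$ are exchangeable. The last sum is $\tr P\le d$.

{\bf Part 2.} Let row $i$ be underweight, and put $\xi=G^\dagger a_i/\sqrt{\sigma_i}$. Then $\xi^\top G\xi=1$ and $(a_i^\top\xi)^2=\sigma_i$. Since $m/W\le m/n\le1/K$,
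\begin{equation}\label{eq:mean}
\E M^\top M=m\sum_{l=1}^np_l\,z_lz_l^\top=\frac mW A^\top A\preceq\frac GK .
\end{equation}
By Markov's inequality, $\|M\xi\|_2^2\le2/K$ with probability at least $1/2$. In that event, every solution of $M^\top c=z_i$ satisfies
\[
\frac{16}K<\frac{\sigma_i}{w_i}=(z_i^\top\xi)^2=(c^\top M\xi)^2\le\frac2K\|c\|_2^2 ,
\]
so $\ell_M(z_i)\ge8$. By Lemma~\ref{lem:flag}, the row is flagged with probability at least $\frac12\cdot\frac14$. The cap does not interfere, because $w_i<K/16$.
\end{proof}

\begin{lemma}[All rounds]\label{lem:weights}
The weights after round $T$ satisfy the following.
\begin{itemize}
\item {\bf Part 1.} With probability at least $1-\delta$, we have $W\le3n/\delta$.
\item {\bf Part 2.} With probability at least $1-\delta/n$, we have $\sigma_i\le(32mW/n)\,p_i$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:round} gives $\E W\le(1+1/T)^Tn\le3n$, and Part 1 follows from Markov's inequality.

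For Part 2, let $\phi_i=1/w_i$ while row $i$ is underweight, and $\phi_i=0$ otherwise. This quantity starts at most at $1$ and never increases. In each round it at least halves with conditional probability at least $1/8$. At the end, therefore, $\E\phi_i\le(15/16)^T\le\delta/n^3$. A nonzero $\phi_i$ is at least $1/n$, so by Markov's inequality and a union bound, some row is still underweight with probability at most $\delta/n$. If none is, then $\sigma_i\le16w_i/K\le(32mW/n)\,p_i$ for all $i$.
\end{proof}

\subsection{From Leverage Scores to Regression}\label{sub:solve}

We first show that a large enough sample misses no direction.

\begin{lemma}\label{lem:lower}
Let $Y_1,\dots,Y_s$ be independent random symmetric matrices of a common order at most $d$, such that
\begin{itemize}
\item $0\preceq Y_j\preceq I$, and
\item $\E Y_j=\mu I$.
\end{itemize}
Then $\sum_jY_j\succeq I/4$ with probability at least $1-4de^{-\mu s}$.
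\end{lemma}

\begin{proof}
For a unit vector $v_0$, define $v_j=(I-Y_j)v_{j-1}$. Thus $v_s=\Pi v_0$ with $\Pi=(I-Y_s)\cdots(I-Y_1)$. Since $(I-Y_j)^2\preceq I-Y_j$,
\begin{equation}\label{eq:step}
\|v_j\|_2^2\le\|v_{j-1}\|_2^2-v_{j-1}^\top Y_jv_{j-1}.
\end{equation}
For fixed $v_0$, taking expectations gives $\E\|v_s\|_2^2\le(1-\mu)^s$. Summing over the standard basis gives $\E\|\Pi\|_F^2\le de^{-\mu s}$. Hence $\|\Pi\|\le1/2$ except with probability $4de^{-\mu s}$. When this holds, the Cauchy--Schwarz inequality shows, for every unit vector $v_0$, that
\[
\frac12\le v_0^\top(v_0-v_s)=\sum_jv_0^\top Y_jv_{j-1}
\le\Big(\sum_jv_0^\top Y_jv_0\Big)^{1/2}\Big(\sum_jv_{j-1}^\top Y_jv_{j-1}\Big)^{1/2}.
\]
The last factor is at most $1$, by telescoping \eqref{eq:step}.
\end{proof}

The next lemma allows blocks of rows, for use in Section~\ref{sec:ridge}. In the present section each block is one row, and $\|U_i\|^2=\sigma_i$.

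\begin{lemma}\label{lem:solve}
Assume that
\begin{itemize}
\item $U$ is an orthonormal basis of the column space of $A$;
\item the rows of $A,B,U$ are split in the same way into blocks $A_i,B_i,U_i$ for $i\in[n]$;
\item $p$ is a positive probability vector with $\|U_i\|^2\le\beta p_i$ for all $i$;
\item $i_1,\dots,i_s$ are independent draws from $p$, with $s\ge16\beta L^2/(\delta\epsilon)$.
\end{itemize}
Then, with probability at least $1-2\delta$, every minimizer $\wh X$ of $\sum_j\|A_{i_j}X-B_{i_j}\|_F^2/p_{i_j}$ meets the guarantee of Definition~\ref{def:reg}.
\end{lemma}

\begin{proof}
We may assume $A\ne0$. Let $X^*$ be optimal and let $R=B-AX^*$, with blocks $R_i$. Then $U^\top R=0$. Write $A(\wh X-X^*)=U\Delta$, so that
\[
\|A\wh X-B\|_F^2=\|R\|_F^2+\|\Delta\|_F^2 .
\]
The matrix $\Delta$ minimizes $\sum_j\|U_{i_j}\Delta-R_{i_j}\|_F^2/p_{i_j}$. Its normal equations are $H\Delta=F$, where
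\[
H=\frac1s\sum_j\frac{U_{i_j}^\top U_{i_j}}{p_{i_j}},\qquad F=\frac1s\sum_j\frac{U_{i_j}^\top R_{i_j}}{p_{i_j}}.
\]
The $s$ summands of $LH$ have mean $(L/s)I$ and norm at most $\beta L/s\le1$. By Lemma~\ref{lem:lower}, $H\succeq I/(4L)$ except with probability $4de^{-L}=\delta$. The summands of $F$ are independent, and have mean zero since $U^\top R=0$. Hence
\begin{equation}\label{eq:var}
\E\|F\|_F^2=\frac1s\sum_i\frac{\|U_i^\top R_i\|_F^2}{p_i}\le\frac\beta s\|R\|_F^2 .
\end{equation}
By Markov's inequality, except with total probability $2\delta$,
\[
\|\Delta\|_F^2\le16L^2\|F\|_F^2\le\frac{16\beta L^2}{\delta s}\|R\|_F^2\le\epsilon\|R\|_F^2 . \qedhere
\]
\end{proof}

\subsection{Computing the Running Time}\label{sub:time}

Drawing an index is the only quantum step.

\begin{lemma}\label{lem:draw}
At any point of the algorithm, and conditionally on the past, an index can be drawn exactly from $p$ with $O(\sqrt{n/m})$ membership tests in expectation. Each test costs $O(1)$ row queries and $\wt O(r)$ time.
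\end{lemma}

\begin{proof}
To evaluate $w_i$, query $a_i$, start from weight $1$, and replay the completed rounds with the stored vectors $x_t,y_t$. This takes at most $2T$ inner products with an $r$-sparse vector. After uncomputing, we have a membership test for
\[
S=\{(i,j)\in[n]\times[K]:j\le w_i\}.
\]
Since $|S|=W\ge n$, Fact~\ref{fact:grover} returns a uniform element of $S$ after $O(\sqrt K)$ tests in expectation. Its first coordinate is distributed as $p$.
\end{proof}

\subsection{Main Result}\label{sub:main}

\begin{theorem}[Multiple regression]\label{thm:multiple}
Let $\epsilon\in(0,1)$, let $A\in\R^{n\times d}$ have at most $r$ nonzero entries per row, and let $B\in\R^{n\times N}$. A quantum algorithm computes $\wh X\in\R^{d\times N}$ with these guarantees:
\begin{itemize}
\item $\|A\wh X-B\|_F^2\le(1+\epsilon)\min_X\|AX-B\|_F^2$ with probability at least $0.999$;
\item the number of row queries to $A$ is $\wt O(\sqrt{nd}/\epsilon)$;
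\item the running time is $\wt O(r\sqrt{nd}/\epsilon+d^\omega/\epsilon+Nd^{\omega-1}/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Recall that $m=\wt O(d)$. If $n<m$, read all $n\le\sqrt{nm}$ rows and solve exactly by Fact~\ref{fact:fmm}. Otherwise run Algorithm~\ref{alg:main}.

By Lemma~\ref{lem:weights}, except with probability $2\delta$ the final distribution satisfies $\sigma_i\le(96m/\delta)p_i\le\beta p_i$ for all $i$. The objective in the last line of the algorithm is that of Lemma~\ref{lem:solve} divided by $W$, so it has the same minimizers. The output is therefore correct except with total probability $4\delta$.

The algorithm makes $mT+s=\wt O(m/\epsilon)$ draws. By Lemma~\ref{lem:draw}, they use $\wt O(\sqrt{nm}/\epsilon)$ membership tests in expectation. Abort if the number of tests exceeds $1/\delta$ times this bound. The draws now cost $\wt O(\sqrt{nd}/\epsilon)$ queries and $\wt O(r\sqrt{nd}/\epsilon)$ time in the worst case, and the failure probability is at most $5\delta<0.001$.

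The remaining work is classical. By Fact~\ref{fact:fmm}, each pair $x_t,y_t$ takes $\wt O(d^\omega)$ time. The final problem has $s=\wt O(d/\epsilon)$ rows, so it is read and solved in $\wt O(d^\omega/\epsilon+Nd^{\omega-1}/\epsilon)$ time.
\end{proof}

\begin{theorem}[Linear regression]\label{thm:linear}
Let $\epsilon\in(0,1)$, $A\in\R^{n\times d}$ and $b\in\R^n$. A quantum algorithm computes $\wh x\in\R^d$ with these guarantees:
\begin{itemize}
\item $\|A\wh x-b\|_2^2\le(1+\epsilon)\min_x\|Ax-b\|_2^2$ with probability at least $0.999$;
\item the number of row queries to $A$ is $\wt O(\sqrt{nd}/\epsilon)$;
\item the running time is $\wt O(\sqrt n\,d^{1.5}/\epsilon+d^\omega/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:multiple} with $N=1$ and $r=d$.
\end{proof}

Since $\sqrt{1+\epsilon}\le1+\epsilon$, both theorems also hold for unsquared norms, which is the form stated in \cite{syz23}. Neither makes any assumption on the rank of $A$.

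\section{Ridge Regression}\label{sec:ridge}

Now $\lambda>0$, so $G=A^\top A+\lambda I_d$ and the $\sigma_i$ are ridge leverage scores. Section~\ref{sub:ridge_weights} modifies the doubling loop. Section~\ref{sub:ridge_solve} reduces the last step to Lemma~\ref{lem:solve}, and Section~\ref{sub:ridge_main} chooses the sample size. In this section $m\in[n]$ is free, and $K,\beta,s$ depend on it as before.

\subsection{From Doubling to Ridge Leverage Scores}\label{sub:ridge_weights}

The \emph{ridge loop} is the loop of Algorithm~\ref{alg:main} with the $d$ fixed rows $\sqrt{\lambda/K}\,I_d$ appended to every $M$. Accordingly, $g$ has $m+d$ entries.

\begin{lemma}\label{lem:ridge_weights}
For the ridge loop, Part 2 of Lemma~\ref{lem:weights} holds for every $m$, and Part 1 holds whenever $m\ge4T\,\sd_\lambda(A)$.
\end{lemma}

\begin{proof}
The bound \eqref{eq:mean} becomes $\E M^\top M=(m/W)A^\top A+(\lambda/K)I\preceq G/K$. The rest of the proof of Part 2 is unchanged.

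The proof of \eqref{eq:loo} is also unchanged, and its sum runs over the random rows only. That sum equals $f(\Sigma)$, where $\Sigma=\sum_{j=0}^mz_{i_j}z_{i_j}^\top$ and
\[
f(\Sigma)=\tr\big(\Sigma(\Sigma+\tfrac\lambda KI)^{-1}\big)=d-\tfrac\lambda K\tr\big((\Sigma+\tfrac\lambda KI)^{-1}\big).
\]
The trace of the inverse is convex and decreasing on positive definite matrices, so $f$ is concave and increasing. (Exchangeability and convexity are combined in a similar way in \cite{mr22}.) As $\E\Sigma=\frac{m+1}WA^\top A\preceq\frac2KA^\top A$, Jensen's inequality gives
\[
\E f(\Sigma)\le\tr\big(2A^\top A(2A^\top A+\lambda I)^{-1}\big)\le2\,\sd_\lambda(A).
\]
Each round thus multiplies the expected total weight by at most $1+4\,\sd_\lambda(A)/m\le1+1/T$, as Part 1 requires.
\end{proof}

\subsection{Guarantee of the Sampled Solution}\label{sub:ridge_solve}

We share the penalty equally among the rows, so that $W$ is again not needed in the sampled objective.

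\begin{lemma}\label{lem:ridge_solve}
Assume that
\begin{itemize}
\item $W\le6n/\delta$ and $\sigma_i\le(32mW/n)\,p_i$ for all $i$;
\item $i_1,\dots,i_s$ are independent draws from $p$.
\end{itemize}
Then, with probability at least $1-2\delta$, the minimizer of
\begin{equation}\label{eq:ridge}
\sum_{j=1}^s\frac1{w_{i_j}}\Big((a_{i_j}^\top x-b_{i_j})^2+\frac\lambda n\|x\|_2^2\Big)
\end{equation}
meets the guarantee of Definition~\ref{def:ridge}.
\end{lemma}

\begin{proof}
The ridge objective is $\sum_i\|A_ix-B_i\|_2^2$ for the blocks
\[
A_i=\begin{bmatrix}a_i^\top\\ \sqrt{\lambda/n}\,I_d\end{bmatrix},\qquad B_i=\begin{bmatrix}b_i\\0\end{bmatrix}.
\]
Since $\sum_iA_i^\top A_i=G$, the stacked matrix has an orthonormal basis with blocks $U_i=A_iG^{-1/2}$. Using $\|G^{-1}\|\le1/\lambda$ and $p_i\ge1/W$, we get
\[
\|U_i\|^2\le\sigma_i+1/n\le(192m+6)\,p_i/\delta\le\beta p_i .
\]
Now apply Lemma~\ref{lem:solve}.
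\end{proof}

\subsection{Main Result}\label{sub:ridge_main}

\begin{theorem}[Ridge regression]\label{thm:ridge}
Let $\epsilon\in(0,1)$, $\lambda>0$ and $b\in\R^n$, and let $A\in\R^{n\times d}$ have at most $r$ nonzero entries per row. Put $k=\max\{1,\sd_\lambda(A)\}$. There is a quantum algorithm, not given $k$, for which the following hold together with probability at least $0.999$:
\begin{itemize}
\item its output meets the guarantee of Definition~\ref{def:ridge};
\item the number of row queries to $A$ is $\wt O(\sqrt{nk}/\epsilon)$;
\item the running time is $\wt O(r\sqrt{nk}/\epsilon+d^\omega/\epsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Try $m=1,2,4,\dots$ in turn. If $m>n$, read the input and solve exactly. Otherwise run the ridge loop afresh, draw $T/\delta^4$ further indices from $p$, and let $\theta$ be the average of $1/w_i$ over them. If $\theta\ge\delta/4$, take a fresh sample of size $s$ and return the minimizer of \eqref{eq:ridge}. If not, go to the next $m$.

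The loop is run at most $1+\log_2n\le\min\{n,T\}$ times. Under $p$, the variable $1/w_i\in[0,1]$ has mean $n/W$. By Chebyshev's inequality, each trial has $|\theta-n/W|>\delta/12$ with probability at most $36\delta^2/T\le\delta/T$. Let $m^*$ be the least power of two that is at least $4kT$. Together with Lemma~\ref{lem:ridge_weights}, this shows that except with probability $3\delta$:
\begin{itemize}
\item every trial has $|\theta-n/W|\le\delta/12$;
\item every trial has $\sigma_i\le(32mW/n)\,p_i$ for all $i$;
\item the trial $m^*$, if it is run, has $n/W\ge\delta/3$.
\end{itemize}
Then the algorithm stops at some $m\le m^*$. Either it solves exactly, with $n<m^*$, or it stops with $n/W\ge\delta/6$. In the second case, Lemma~\ref{lem:ridge_solve} gives correctness except with further probability $2\delta$.

By Lemma~\ref{lem:draw}, all draws made while $m\le m^*$ use $\wt O(\sqrt{nk}/\epsilon)$ membership tests in expectation. They exceed $1/\delta$ times this bound with probability at most $\delta$. The penalties in \eqref{eq:ridge} add up to one multiple of $\|x\|_2^2$, so every least-squares problem solved has $\wt O(d/\epsilon)$ rows and takes $\wt O(d^\omega/\epsilon)$ time. The total failure probability is at most $6\delta<0.001$.
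\end{proof}

\begin{remark}[Statistical dimension below one]\label{rem:small}
In \cite{syz23} the sample size is set using $\eta=\sd_\lambda(A)$. If $\eta$ is supplied, Theorem~\ref{thm:ridge} holds with $k=\eta$. Only $\eta\le1/2$ needs an argument. In that case $\|A\|^2/(\|A\|^2+\lambda)\le\eta$ gives $\|A\|^2\le2\eta\lambda$. The optimal value is $b^\top(I+AA^\top/\lambda)^{-1}b\ge\|b\|_2^2/(1+2\eta)$, so we may return $0$ if $\eta\le\epsilon/2$.

Otherwise run the ridge loop with $\eta\lambda$ in place of $\lambda$ and with $m=4T$, solving exactly if $n<m$. Lemma~\ref{lem:ridge_weights} applies because $\sd_{\eta\lambda}(A)\le\sd_\lambda(A)/\eta=1$. Since $A^\top A+\eta\lambda I\preceq3\eta G$, except with probability $2\delta$ the scores for $\lambda$ satisfy $\sigma_i\le\wt O(\eta)\,p_i$, and $1/n=O(p_i)$.

Return the minimizer of \eqref{eq:ridge} for the original $\lambda$. Let $x^*$ be optimal and $v=b-Ax^*$. Then $\lambda x^*=A^\top v$, so $\lambda\|x^*\|_2^2\le2\eta\|v\|_2^2$. As $U_i^\top R_i=G^{-1/2}(a_iv_i-\lambda x^*/n)$, the estimate \eqref{eq:var} improves to
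\[
\E\|F\|_F^2\le\frac2s\sum_i\frac{\sigma_iv_i^2+\lambda\|x^*\|_2^2/n^2}{p_i}\le\frac{\wt O(\eta)}s\,\|R\|_F^2 .
\]
The bound on $H$ in Lemma~\ref{lem:solve} needs only $s\ge\beta L=\wt O(1)$. Thus $s=\wt O(\eta/\epsilon)$ draws suffice. They cost $\wt O(\sqrt n\,\eta/\epsilon)\le\wt O(\sqrt{n\eta}/\epsilon)$ queries, and this also covers the $\wt O(\sqrt n)$ queries of the loop.
\end{remark}

\end{document}
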